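# TILT STABILITY WHEN POSITIVE CURVATURE FAILS ON A SMALL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a strict local minimum of a prox-regular function on $\mathbb R^n$, the distance between minimizers of two slightly tilted problems is bounded by a lipschitzian term plus a term measuring the shortfall in curvature along the subgradient graph. The known sufficiency of a positive-definite generalized Hessian corresponds to the case where there is no shortfall. If the least curvature falls below $c$ only on a set of $n$-dimensional measure $O(c^p)$, with $p>(n-1)/2$, the minimizer is unique and Hölder continuous of order $(2p-n+1)/(2p+n+1)$. Both the threshold and the order are optimal. When the function is also subdifferentially continuous, a local minimum is tilt-stable if and only if the generalized Hessian is nonsingular and the graph points of Morse index one have lower density zero.

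**Key words.** Variational analysis, tilt stability, Hölder stability, prox-regularity, generalized Hessians, metric regularity, mountain passes.

**AMS subject classifications.** 49J52, 49J53; Secondary 90C31

## 1. Introduction.

When a $\mathcal C^2$ function has a positive-definite Hessian at a minimizer, the minimizer responds in a lipschitzian way to the addition of a small linear term. When the Hessian is singular, that matrix alone says little about the response. It does not distinguish $x^4$, whose minimizer moves like a cube root, from a function that is constant on an interval. Nearby Hessians do distinguish them, because in the first case they are seldom small. How seldom is enough, and what degree of stability results?

We answer this for a broad class of nonsmooth functions. Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is lsc (lower semicontinuous) and finite at $\bar x$. Constraints are included through the value $\infty$. For $\delta>0$ let
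$$M(v)=\operatorname*{argmin}_{|x-\bar x|\le\delta}\{f(x)-\langle v,x\rangle\}.$$

**Definition 1.1** ([1]). *The point $\bar x$ gives a tilt-stable local minimum of $f$ if, for some $\delta>0$, one has $M(0)=\{\bar x\}$ and $M$ is single-valued and lipschitzian near $0$.*

We write $\partial f$ for the limiting subgradient mapping, follow the terminology of [3], and suppose that $0\in\partial f(\bar x)$. Let
$$\Gamma_\rho=\{(x,v)\in\operatorname{gph}\partial f \;:\; |x-\bar x|<\rho,\ |v|<\rho,\ f(x)<f(\bar x)+\rho\}.$$
The function $f$ is *prox-regular* at $\bar x$ for $0$ if there are $\rho>0$ and $r\ge0$ such that
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2\quad\text{when }(x,v)\in\Gamma_\rho,\ |x'-\bar x|<\rho .$$
It is *subdifferentially continuous* there if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,0)$ in $\operatorname{gph}\partial f$. Convex functions and strongly amenable functions have both properties [2]. Mordukhovich's *generalized Hessian* [4] is
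$$\partial^2f(\bar x|0)(w)=\{z\;:\;(z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,0)\}.$$
It is *positive-definite* if $\langle z,w\rangle>0$ for all such $z$ when $w\ne0$. It is *nonsingular* if $0\in\partial^2f(\bar x|0)(w)$ only for $w=0$.

Poliquin and Rockafellar [1, Theorem 1.3] proved that, under prox-regularity and subdifferential continuity, tilt stability is equivalent to positive-definiteness of $\partial^2f(\bar x|0)$. Later characterizations use uniform quadratic growth [5], regular coderivatives [6], graphical derivatives [7], and limits of tangent spaces to the subgradient graph [8]. Gfrerer [9] removed the need for subdifferential continuity. Each of these second-order tests entails uniformly positive curvature almost everywhere near $(\bar x,0)$. Hölder forms of tilt stability have been related to growth and regularity properties by Zheng and Ng [10].

To allow curvature to be small, or negative, on a set of positive measure, we use the following notion.

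**Definition 1.2.** *The function $f$ has curvatures $\mu_1\le\dots\le\mu_n$ in $(-\infty,\infty]$ at $(x,v)\in\Gamma_\rho$ if, for some orthonormal basis $w_1,\dots,w_n$, the tangent cone to $\Gamma_\rho$ at $(x,v)$ is the subspace spanned by the vectors $(w_i,\mu_iw_i)$. Here $(w_i,\infty\, w_i)$ means $(0,w_i)$. When $n=1$ we put $\mu_2=\infty$.*

For a $\mathcal C^2$ function these are the eigenvalues of the Hessian. For a prox-regular function and small $\rho$, they exist almost everywhere on $\Gamma_\rho$ with respect to Hausdorff measure $\mathcal H^n$, and they are bounded below; see Lemma 3.1. We consider only such $\rho$. With $t_+=\max\{t,0\}$, define
$$I(c)=\int_{\Gamma_\rho}(c-\mu_1)_+\,d\mathcal H^n,\qquad J(c)=\int_{\Gamma_\rho\cap\{\mu_2>-c\}}(c-\mu_1)_+\,d\mathcal H^n,$$
$$\Delta(c)=\min\{\,c^{-(n+1)/2}I(c),\ c^{-n}J(c)\,\}.$$
The integral $J$ disregards all points with two curvatures at or below $-c$. The main result is an estimate in terms of $\Delta$.

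**Theorem 1.3.** *Let $f$ be prox-regular at $\bar x$ for $0$, and let $\delta>0$ be such that $M(0)=\{\bar x\}$. For each small $\rho>0$ there are a constant $C$ and a neighborhood $V$ of $0$ such that*
$$|x-x'|\le C\Big(\frac{|v-v'|}{c}+\Delta(c)^{1/n}\Big)\tag{1.1}$$
*for all $c\in(0,1]$, $v,v'\in V$, $x\in M(v)$ and $x'\in M(v')$.*

In the setting of [1], positive-definiteness makes $I(c)=0$ for some $c$ and $\rho$, and (1.1) is then tilt stability. When no such $c$ exists, the two terms can be balanced. Let
$$m(c)=\mathcal H^n(\Gamma_\rho\cap\{\mu_1<c\}),\qquad m_1(c)=\mathcal H^n(\Gamma_\rho\cap\{\mu_1<c,\ \mu_2>-c\}).$$

**Theorem 1.4.** *Let $f$ be prox-regular at $\bar x$ for $0$, and fix a small $\rho>0$. All rates refer to $c\downarrow0$.*

(a) *If $m(c)=o(c^{(n-1)/2})$, then for small $\delta$ one has $M(0)=\{\bar x\}$, and $M$ is single-valued and continuous near $0$. Near $(\bar x,0)$, the set $\Gamma_\rho$ coincides with the graph of $M^{-1}$.*

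(b) *If $m(c)=O(c^p)$ with $p>(n-1)/2$, then in addition $M$ is Hölder continuous near $0$ of order*
$$\alpha=\frac{2p-n+1}{2p+n+1}.$$

(c) *If $\bar x$ is a strict local minimizer and $m_1(c)=o(c^n)$, the conclusions of (a) hold, and $m$ can be replaced by $m_1$ in (b).*

(d) *For every $n$, even among finite convex functions, $o$ cannot be replaced by $O$ in (a), and $\alpha$ cannot be increased in (b) for any $p$.*

The estimates behind (1.1) also yield new characterizations of tilt stability itself. Say that $E\subset\operatorname{gph}\partial f$ has *lower density zero* if
$$\liminf_{\rho\downarrow0}\rho^{-n}\,\mathcal H^n(E\cap\Gamma_\rho)=0 .$$

**Theorem 1.5.** *If $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$, the following are equivalent.*

(a) *$\bar x$ gives a tilt-stable local minimum.*

(b) *$\partial^2f(\bar x|0)$ is positive-definite.*

(c) *$\partial^2f(\bar x|0)$ is nonsingular, and $\{\mu_1<0\}$ has lower density zero.*

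(d) *$\partial^2f(\bar x|0)$ is nonsingular, $\bar x$ is a local minimizer, and $\{\mu_1<0<\mu_2\}$ has lower density zero.*

The equivalence of (a) and (b) is the theorem of [1]. Drusvyatskiy, Mordukhovich and Nghia [11, Conjecture 4.7] conjectured that nonsingularity alone suffices at a local minimizer. Ouyang and Milzarek [12] proved this for definable functions. We do not settle the general conjecture. Theorem 1.5 shows that in any counterexample the points of Morse index one must occupy a fixed proportion of the graph at every small scale.

Several of our tools have precedents. Passing to a Moreau envelope is standard [2], [12]. Counting critical points of tilted functions through the area formula is the method of Alexandrov's maximum principle. It is used with attention to the Morse index by Šverák [13] and Guerra [15]. For constancy of the index under a uniform determinant bound, see Guerra and Tione [14]. Our bound involving $J$ is akin to the transition layer estimates of Ball and James [18]. Integrating second derivatives along a thin tube, and the model function used for Theorem 1.4(d), are in the spirit of work on strict convexity for the Monge–Ampère equation [17], [20]. We do not know whether the power $c^{-n}$ attached to $J$ is optimal.

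Section 2 treats functions with lipschitzian gradient. Theorems 1.3 and 1.4 are proved in Section 3, and Theorem 1.5 in Section 4.

## 2. Curvature Between Two Minimizers.

If $\nabla\varphi$ is lipschitzian, it has a symmetric derivative $\nabla^2\varphi$ almost everywhere. We denote the eigenvalues by $\sigma_1\le\dots\le\sigma_n$, with $\sigma_2=\infty$ when $n=1$. Two separate points that nearly minimize $\varphi$ force a definite shortfall in $\sigma_1$.

**Theorem 2.1.** *There is $\theta>0$, depending only on $n$, with the following property. Let $\varphi\ge0$ be $\mathcal C^1$ on a closed ball $B$, with $\nabla\varphi$ lipschitzian with constant $L$. Let $0<c\le L$ and $d=|u_1-u_0|>0$. Suppose that $B$ contains the ball of radius $2d$ around $u_0$, and that $\varphi(u_i)\le cd^2/100$ for $i=0,1$. Then*
$$\int_B(c-\sigma_1)_+\,du\ \ge\ \theta\,c\,(c/L)^{(n-1)/2}d^n.\tag{2.1}$$
*If also $\varphi\ge Ld^2$ on the boundary of $B$, then*
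$$\int_{B\cap\{\sigma_2>-c\}}(c-\sigma_1)_+\,du\ \ge\ \theta\,c\,(c/L)^{n-1}d^n.\tag{2.2}$$

The second estimate rests on the classical fact that a nondegenerate mountain pass has index one; cf. Hofer [16]. We include a proof because our Hessians need not be continuous. A critical point is called *nondegenerate* if the gradient is differentiable there with nonsingular derivative.

**Proposition 2.2.** *Let $\psi$ be $\mathcal C^1$ on a closed ball $B$, with all interior critical points nondegenerate. Suppose that*
$$\max\{\psi(u_0),\psi(u_1)\}<s_0<s_1<\min_{\operatorname{bdry}B}\psi,$$
*and that $u_0,u_1$ lie in different components of $\{\psi\le s_0\}$ but in the same component of $\{\psi\le s_1\}$. Then $\psi$ has an interior critical point whose Hessian has exactly one negative eigenvalue.*

**Proof.** Let $\ell\in[s_0,s_1]$ be the infimum of the levels $s$ at which $u_0,u_1$ lie in one component of $\{\psi\le s\}$. A decreasing intersection of compact connected sets is connected, so both points lie in one component $K$ of $\{\psi\le\ell\}$. They lie in different components of the open set $O=\{\psi<\ell\}$, since a path joining them in $O$ would have maximum below $\ell$. Let $O_0$ be the component of $O$ containing $u_0$, and let $O_1=O\setminus O_0$.

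A point of $K$ outside $\operatorname{cl}O$ would be a nondegenerate local minimizer at level $\ell$, hence isolated in $K$. This is impossible. Thus $K\subset\operatorname{cl}O_0\cup\operatorname{cl}O_1$, and connectedness gives a point $u\in\operatorname{cl}O_0\cap\operatorname{cl}O_1$. It has $\psi(u)=\ell$. It is critical, for otherwise the implicit function theorem would give a neighborhood of $u$ meeting $O$ in a connected set. Its Hessian $A$ has a negative eigenvalue, since $u\in\operatorname{cl}O$.

Suppose that $A$ has at least two. Write $h=h^++h^-$ according to the positive and negative subspaces of $A$. We have
$$\psi(u+h)=\ell+\tfrac12\langle h,Ah\rangle+o(|h|^2),\qquad\nabla\psi(u+h)=Ah+o(|h|).$$
Hence there is $k>1$ with the following two properties for small $\epsilon$. Every $u+h\in O$ with $|h|<\epsilon$ has $|h^+|\le k|h^-|$. The set
$$D=\{u+h\;:\;0<|h|<\epsilon,\ |h^+|\le|h^-|/k\}$$
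lies in $O$. This set is connected, because the negative subspace has dimension at least two.

Given $u+h\in O$ with $|h|<\epsilon/k$, put $h(s)=s^{-1}h^++sh^-$ for $1\le s\le k$. For small $\epsilon$,
$$s\frac{d}{ds}\psi(u+h(s))=\langle Ah(s),\,h(s)^--h(s)^+\rangle+o(|h(s)|^2)<0 .$$
The path therefore stays in $O$, and it ends in $D$. So all points of $O$ near $u$ lie in one component of $O$, contrary to the choice of $u$. □

**Proof of Theorem 2.1.** Let $w=(u_1-u_0)/d$ and $\bar u=(u_0+u_1)/2$. Write points as $u=u_0+tw+y$ with $y\perp w$.

For (2.1), let $y$ range over the disk in $w^\perp$ of radius $\eta=(d/10)\sqrt{c/L}$, which is a single point if $n=1$. Since $\varphi\ge0$,
$$S(y):=\varphi(u_0+y)+\varphi(u_1+y)-2\varphi(\bar u+y)\le\frac{cd^2}{50}+\langle\nabla\varphi(u_0)+\nabla\varphi(u_1),y\rangle+L\eta^2 .$$
The linear term has mean zero, so the mean of $S$ is at most $3cd^2/100$. For almost every $y$,
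$$S(y)=\int_0^d\min\{t,d-t\}\,\langle w,\nabla^2\varphi(u_0+tw+y)w\rangle\,dt\ \ge\ \frac{cd^2}4-\frac d2\int_0^d(c-\sigma_1)_+\,dt .$$
The mean of the last integral is thus at least $2cd/5$. Multiplying by the measure of the disk gives (2.1).

For (2.2), introduce the double well $\chi(u)=\frac c2(|y|^2+\omega(t))$, where
$$\omega(t)=\begin{cases}t^2,&t\le d/4,\\ d^2/8-(t-d/2)^2,&d/4\le t\le3d/4,\\ (t-d)^2,&t\ge3d/4.\end{cases}$$
Its gradient is lipschitzian with constant $c$. It vanishes at $u_0$ and $u_1$, and $\chi(u)\ge\frac c4\operatorname{dist}(u,\{u_0,u_1\})^2$. For $|z|\le cd/100$ let
$$\psi_z(u)=\varphi(u)+\chi(u)-\langle z,u-\bar u\rangle .$$
We have four bounds.

- At $u_0$ and $u_1$, $\psi_z\le3cd^2/200$.
- On the hyperplane $t=d/2$, $\psi_z\ge cd^2/16-|z|^2/(2c)>cd^2/20$.
- On the segment $[u_0,u_1]$, $\psi_z\le cd^2/100+Ld^2/8+cd^2/16+cd^2/200<Ld^2/4$.
- On the boundary of $B$, the distance to $\{u_0,u_1\}$ is at least $d$. Hence $\chi(u)\ge|z||u-\bar u|$ there, and $\psi_z\ge Ld^2$.

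The level conditions of Proposition 2.2 therefore hold with $s_0=cd^2/20$ and $s_1=Ld^2/4$.

The critical points of $\psi_z$ solve $G(u)=z$ for the lipschitzian mapping $G=\nabla\varphi+\nabla\chi$. By the area formula [19], for almost every $z$, all interior solutions are points where $\nabla^2\varphi$ and $\nabla^2\chi$ exist and have nonsingular sum. Let $E$ be the set of points where both Hessians exist and their sum has eigenvalues $\tau_1<0<\tau_2\le\dots\le\tau_n$. By Proposition 2.2, $G(E)$ contains almost all of the ball $|z|\le cd/100$.

On $E$ we have $|\tau_i-\sigma_i|\le c$. Hence $\sigma_2>-c$, $|\tau_1|\le c-\sigma_1$, and $|\tau_i|\le2L$. The area formula now yields
$$\operatorname{vol}\{|z|\le cd/100\}\le\int_E|\det\nabla G|\,du\le(2L)^{n-1}\int_{B\cap\{\sigma_2>-c\}}(c-\sigma_1)_+\,du,$$
which is (2.2). □

## 3. Proof of the Main Result.

Normalize to $\bar x=0$ and $f(0)=0$. Let $f$ be bounded below on $\{|x|\le\delta\}$, as it is when $\delta$ is small or $M(0)=\{0\}$. Consider the Moreau envelope
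$$e(u)=\min_{|x|\le\delta}\Big\{f(x)+\frac1{2\lambda}|x-u|^2\Big\}.$$
We use the following consequence of prox-regularity, from [2, Theorem 4.4] and [3, 13.37]. For small $\lambda\in(0,1]$ and $u$ near $0$, the minimum is attained at a unique point $P(u)$. The mapping $P$ is lipschitzian, $P(0)=0$, and
$$\nabla e(u)=\lambda^{-1}(u-P(u))=(\lambda\,\mathrm{id}+T^{-1})^{-1}(u),$$
where $\operatorname{gph}T=\Gamma_\epsilon$ for some $\epsilon>0$.

Fix such a $\lambda$ and a lipschitzian constant $L\ge1$ for $\nabla e$ near $0$. Let $\sigma_i$ now refer to $\nabla^2e$, and let $B_s$ be the closed ball of radius $s$ around $0$.

**Lemma 3.1.** *The mapping $\Theta(u)=(u-\lambda\nabla e(u),\nabla e(u))$ is bi-lipschitzian near $0$. For some $k$ and all small $s$, one has $\Theta(B_s)\subset\Gamma_{ks}$ and $\Gamma_s\subset\Theta(B_{2s})$. Wherever $\nabla^2e(u)$ exists near $0$, the curvatures at $\Theta(u)$ are*
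$$\mu_i=\frac{\sigma_i}{1-\lambda\sigma_i}\in(-1/\lambda,\infty].$$
*If $B$ is a small ball around $0$ with $\Theta(B)\subset\Gamma_\rho$, there is $C$ such that, for $c\in(0,1]$,*
$$\int_B(\tfrac c2-\sigma_1)_+\,du\le C\,I(c),\qquad\int_{B\cap\{\sigma_2>-c/2\}}(\tfrac c2-\sigma_1)_+\,du\le C\,J(c).\tag{3.1}$$

**Proof.** The inverse of $\Theta$ is $(x,v)\mapsto x+\lambda v$. The inclusions follow from the formula for $\nabla e$ and from $f(P(u))\le e(u)\le L|u|^2/2$.

If $A=\nabla^2e(u)$ exists, the tangent cone at $\Theta(u)$ is $\{(h-\lambda Ah,Ah):h\in\mathbb R^n\}$. We have $\sigma_i\le1/\lambda$, since $e-|\cdot|^2/(2\lambda)$ is concave. Diagonalizing $A$ gives the formula for $\mu_i$.

This formula shows that $\mu_i\ge\sigma_i$. It also gives $\mu_1\le2\sigma_1$ when $0\le\sigma_1\le c/2$, and $\mu_1\le\sigma_1/(1+\lambda L)$ when $\sigma_1<0$. Hence
$$(\tfrac c2-\sigma_1)_+\le(1+\lambda L)(c-\mu_1)_+ .$$
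Since $\Theta^{-1}$ is lipschitzian, (3.1) follows. □

Completing the square gives
$$e(u)-\langle v,u\rangle=\min_{|x|\le\delta}\Big\{f(x)-\langle v,x\rangle+\frac1{2\lambda}|u-x-\lambda v|^2\Big\}-\frac\lambda2|v|^2 .$$
Consequently,
$$x\in M(v)\ \Longrightarrow\ x+\lambda v\ \text{ minimizes }\ e-\langle v,\cdot\rangle\ \text{ on }\mathbb R^n.\tag{3.2}$$

**Proof of Theorem 1.3.** Fix a closed ball $B$ as in Lemma 3.1. Since $M(0)=\{0\}$, we have $e>0$ except at $0$, so $e$ has a positive minimum $\gamma$ on the boundary of $B$. By lower semicontinuity and compactness, the sets $M(v)$ are nonempty and shrink to $\{0\}$ as $v\to0$.

Put $u_0=x+\lambda v$, $u_1=x'+\lambda v'$, $d=|u_1-u_0|$ and
$$\varphi(u)=e(u)-e(u_0)-\langle v,u-u_0\rangle .$$
By (3.2) for $v$ and for $v'$,
$$\varphi\ge0,\qquad\varphi(u_0)=0,\qquad\varphi(u_1)\le\langle v'-v,u_1-u_0\rangle\le|v-v'|\,d .$$
Choose $V$, independently of $c$, so small that $B$ always contains the ball of radius $2d$ around $u_0$ and that $\varphi\ge\gamma/2\ge Ld^2$ on the boundary of $B$.

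If $d>200|v-v'|/c$, Theorem 2.1 applies with $c/2$ in place of $c$. Its two estimates, together with (3.1), give $d^n\le C\Delta(c)$. Thus in every case
$$d\le200|v-v'|/c+(C\Delta(c))^{1/n}.$$
Since $|x-x'|\le d+\lambda|v-v'|$, we obtain (1.1). □

**Lemma 3.2.** *If $M(0)=\{0\}$ and $M$ is single-valued and continuous near $0$, then $e$ is convex near $0$, and $\Gamma_\rho$ coincides with $\operatorname{gph}M^{-1}$ near $(0,0)$.*

**Proof.** Let $u(v)=M(v)+\lambda v$. By (3.2), $\nabla e(u(v))=v$ for small $v$. So $u(\cdot)$ is continuous and one-to-one, and by invariance of domain its range contains a ball around $0$. At each point of this ball the tangent plane supports $e$, which gives convexity. The remaining assertion follows from $\Theta(u(v))=(M(v),v)$ and Lemma 3.1. □

**Proof of Theorem 1.4(a).** Since $m(c)\to0$, we have $\mu_1>0$ almost everywhere. Hence
$$I(c)\le c\,m(c)=o(c^{(n+1)/2}),$$
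and $\Delta(c)\to0$. By Lemma 3.1, $e$ is convex on a ball $B$ around $0$, where it is minimized at $0$.

If $e$ had another minimizer in $B$, convexity would provide one, $u_1\neq0$, as close to $0$ as we wish. Then (2.1) with $u_0=0$, together with (3.1), would bound $c^{-(n+1)/2}I(c)$ away from zero. So $0$ is a strict local minimizer of $e$. It is one for $f$ as well, because $f\ge e$ near $0$ and $f(0)=e(0)$.

Decrease $\delta$ so that $M(0)=\{0\}$. Since $\Delta(c)\to0$, (1.1) makes $M$ single-valued and continuous near $0$. Lemma 3.2 gives the rest. □

**Proof of Theorem 1.4(b).** Let $b=(2p-n+1)/(2n)$. Then $\Delta(c)^{1/n}=O(c^b)$. Taking $c=|v-v'|^{1/(1+b)}$ in (1.1) gives Hölder continuity of order $b/(1+b)=\alpha$. □

**Proof of Theorem 1.4(c).** Since $\mu_1$ is bounded below, $J(c)=O(m_1(c))=o(c^n)$. Again $\Delta(c)\to0$, so $M$ is single-valued and continuous near $0$. By Lemmas 3.1 and 3.2, $\mu_1\ge0$ almost everywhere once $\rho$ is decreased. For this smaller $\rho$ we have $m=m_1$, and parts (a) and (b) apply. □

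**Proof of Theorem 1.4(d).** Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and let
$$g_0(x)=(|t|-\tfrac1{16})_+^2+(1+t^2)|y|^2,\qquad q(x)=2|x|^2-\tfrac1{32}.$$
On $B_{1/4}$, the Hessian form of $(1+t^2)|y|^2$ in a direction $(\tau,\eta)$ is
$$2|y|^2\tau^2+8t\tau\langle y,\eta\rangle+2(1+t^2)|\eta|^2\ \ge\ |y|^2\tau^2+|\eta|^2 .$$
So $g_0$ is convex there. Its least Hessian eigenvalue is at least $|y|^2$ almost everywhere, and at least $1$ where $|t|>1/16$. Moreover, $q<g_0$ when $|x|<1/8$, and $q>g_0$ when $|x|=1/4$. Hence the function $g$ equal to $\max\{g_0,q\}$ on $B_{1/4}$, and to $q$ elsewhere, is convex on $\mathbb R^n$.

For $\epsilon\in[0,1)$ let $g^\epsilon=(1-\epsilon)g+\epsilon q$. Curvatures are bounded below by local moduli of strong convexity. Thus, for $c<1/256$, the part of $\operatorname{gph}\partial g^\epsilon$ where $\mu_1<c$ is empty unless $\epsilon<c$. In any case it lies over the set $\{|t|\le1/16,\ |y|^2\le c\}$, on a neighborhood of which $g=g_0$ has lipschitzian gradient. Its $\mathcal H^n$-measure is therefore at most $Cc^{(n-1)/2}$, uniformly in $\epsilon$.

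Let $d_j=2^{-j}$ and $x_j=(d_j,0)$. For a sequence $\epsilon_j\in[0,1)$, define
$$f(x)=2|x|^2+\sum_{j\ge1}d_j^2\,(g^{\epsilon_j}-q)\big((x-x_j)/d_j\big).$$
The summands are nonnegative, with supports inside the disjoint open balls of radius $d_j/4$ around $x_j$. On the $j$th ball, $f$ is a rescaled copy of $g^{\epsilon_j}$ plus an affine function. The partial sums are thus convex, and so is $f$. Its unique minimizer is $0$. The rescaling preserves curvatures and multiplies $\mathcal H^n$ by $d_j^n$, so
$$m(c)\le Cc^{(n-1)/2}\sum_{\epsilon_j<c}d_j^n.\tag{3.3}$$

The points $x_j\pm(d_j/16,0)$ are at distance $d_j/8$ from each other. Their gradients tend to $0$ and are at distance $\epsilon_jd_j/2$. By convexity, for large $j$ each point belongs to $M$ at its own gradient.

With all $\epsilon_j=0$, we get $m(c)=O(c^{(n-1)/2})$, yet $M$ is multivalued at tilts arbitrarily near $0$. With $\epsilon_j=d_j^{1/b}$, where $b=(2p-n+1)/(2n)$, (3.3) gives $m(c)=O(c^p)$. Tilts at distance $d_j^{1+1/b}/2$ then have minimizers at distance $d_j/8$. This excludes every Hölder order above $b/(1+b)=\alpha$ on every neighborhood of $0$. □

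The first of these examples also shows that (1.1) fails if the exponent $(n+1)/2$ in $\Delta$ is lowered.

## 4. Application to Nonsingular Generalized Hessians.

We keep the notation of Section 3 and add subdifferential continuity. By the Mordukhovich criterion [3, 9.40], nonsingularity of $\partial^2f(0|0)$ means that $(\partial f)^{-1}$ has the Aubin property at $0$ for $0$. Locally $(\nabla e)^{-1}=(\partial f)^{-1}+\lambda\,\mathrm{id}$. Hence there is $\kappa>0$ such that $\varphi=e$ has the following property for all $u,v$ near $0$:
$$\text{there is }u'\text{ with }\nabla\varphi(u')=v\text{ and }|u'-u|\le\kappa|v-\nabla\varphi(u)|.\tag{4.1}$$
Taking $v=\nabla\varphi(u)+sz$ and letting $s\downarrow0$ shows that
$$|\sigma_i|\ge1/\kappa\quad\text{wherever the Hessian exists.}\tag{4.2}$$

For $\rho_j\downarrow0$, put $\varphi_j(u)=\rho_j^{-2}e(\rho_ju)$. On any fixed ball, these functions eventually satisfy (4.1) and have gradients that are lipschitzian with constant $L$. A subsequence therefore converges, together with gradients and uniformly on bounded sets, to a function $\varphi$ on $\mathbb R^n$. We call $\varphi$ a *blow-up* of $e$. It satisfies (4.1) for all $u$ and $v$.

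**Proposition 4.1.** *If $\partial^2f(0|0)$ is nonsingular and some blow-up of $e$ is convex, then $0$ gives a tilt-stable local minimum of $f$.*

**Proof.** By (4.2), the convex blow-up $\varphi$ is strongly convex with modulus $1/\kappa$. For $|a|\le1/2$, let
$$\Phi_j(u)=\varphi_j(u)+\langle\nabla\varphi_j(u),a-u\rangle-\varphi_j(a).$$
The corresponding expression for $\varphi$ is at most $-|u-a|^2/(2\kappa)$. Fix $j$ so large that $\Phi_j<0$ on the unit sphere for all such $a$. Since $\Phi_j(a)=0$, the maximum of $\Phi_j$ over $B_1$ is attained at an interior point $u$.

For small $s>0$, (4.1) provides $u_s=u+O(s)$ with $\nabla\varphi_j(u_s)=\nabla\varphi_j(u)+s(a-u)$. Then
$$\Phi_j(u_s)=\Phi_j(u)+s|a-u|^2+O(s^2).$$
Maximality forces $u=a$, so $\Phi_j\le0$ on $B_1$. As $a$ was arbitrary, $\varphi_j$ is convex on $B_{1/2}$.

Thus $e$ is convex near $0$, and (4.2) gives $\sigma_1\ge1/\kappa$ almost everywhere there. It follows that $0$ is a strict local minimizer of $f$. By Lemma 3.1, $I(c)=0$ for small $c$ and $\rho$. Theorem 1.3 completes the proof. □

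**Proof of Theorem 1.5.** Conditions (a) and (b) are equivalent by [1, Theorem 1.3].

*Proof that (b) implies (c) and (d).* Nonsingularity is immediate, and local minimality comes from (a). At a point where curvatures exist and $\mu_1$ is finite, $(\mu_1w_1,-w_1)$ is orthogonal to the tangent cone. Suppose that such points approached $(0,0)$ with $\limsup\mu_1\le0$. Since $\mu_1$ is bounded below, passing to a limit would give $\mu w\in\partial^2f(0|0)(w)$ with $|w|=1$ and $\mu\le0$, contrary to (b). So $\mu_1$ has a positive lower bound near $(0,0)$, and both exceptional sets are locally empty.

For the converse implications, let $E$ be the exceptional set in (c) or (d). Choose $r_j\downarrow0$ with $\epsilon_j=r_j^{-n}\mathcal H^n(E\cap\Gamma_{r_j})\to0$. Then choose $R_j\uparrow\infty$ with $R_j^n\epsilon_j\to0$, and put $\rho_j=r_j/R_j$. Let $E_j$ be the set where $\nabla^2\varphi_j$ has $\sigma_1<0$ in case (c), or $\sigma_1<0<\sigma_2$ in case (d). By Lemma 3.1,
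$$\operatorname{vol}(E_j\cap B)\to0\quad\text{for every ball }B.\tag{4.8}$$
Let $\varphi$ be a blow-up along this sequence. By Proposition 4.1, it suffices to show that $\varphi$ is convex.

*Proof that (c) implies (a).* On any fixed ball, the Hessians of $\varphi_j$ are uniformly bounded, and they are positive-semidefinite almost everywhere outside $E_j$. By (4.8), the distributional Hessian of $\varphi$ is positive-semidefinite. So $\varphi$ is convex.

*Proof that (d) implies (a).* Take $\delta$ small enough that $0$ minimizes $f$ on $B_\delta$. Then $e\ge0$, so $\varphi\ge0$. Let $c=1/(2\kappa)$, which is at most $L$ by (4.2), and fix $\tau\in(0,c)$. The function $\psi=\varphi+\frac\tau2|\cdot|^2$ grows at least quadratically. We claim that $\psi-\langle v,\cdot\rangle$ has a unique minimizer for every $v$.

Suppose that it has two, $u_0$ and $u_1$, at distance $d>0$. Take a ball $B$ containing the ball of radius $2d$ around $u_0$, and so large that on its boundary $\psi-\langle v,\cdot\rangle$ exceeds its minimum by more than $(L+\tau)d^2$. For large $j$, the function
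$$\varphi_j+\tfrac\tau2|\cdot|^2-\langle v,\cdot\rangle,$$
less its minimum over $B$, satisfies all the hypotheses of Theorem 2.1, with $L+\tau$ in place of $L$.

The integrand in (2.2) is then bounded by $c+L$. It contributes only where the eigenvalues of $\nabla^2\varphi_j$ satisfy $\sigma_1+\tau<c$ and $\sigma_2+\tau>-c$. These inequalities give $\sigma_1<1/\kappa$ and $\sigma_2>-1/\kappa$, so by (4.2) such points belong to $E_j$. Thus (2.2) bounds $\operatorname{vol}(E_j\cap B)$ away from zero, contradicting (4.8). The claim follows.

The unique minimizer $u(v)$ depends continuously on $v$, and $\nabla\psi(u(v))=v$. By invariance of domain, its range is open. That range consists of the points at which the tangent plane supports $\psi$, so it is also closed. It is therefore all of $\mathbb R^n$, and $\psi$ is convex. Letting $\tau\downarrow0$ shows that $\varphi$ is convex. □

Nonsingularity cannot be omitted from (c) or (d). The convex functions constructed for Theorem 1.4(d) have no negative curvatures, yet their minima are not tilt-stable.

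## REFERENCES

[1] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[2] ———, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc., 348 (1996), pp. 1805–1838.

[3] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[4] B. S. Mordukhovich, *Sensitivity analysis in nonsmooth optimization*, in Theoretical Aspects of Industrial Design, SIAM, 1992, pp. 32–46.

[5] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

[6] B. S. Mordukhovich and T. T. A. Nghia, *Second-order characterizations of tilt stability with applications to nonlinear programming*, Math. Program., 149 (2015), pp. 83–104.

[7] N. H. Chieu, L. V. Hien and T. T. A. Nghia, *Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming*, SIAM J. Optim., 28 (2018), pp. 2246–2273.

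[8] H. Gfrerer and J. V. Outrata, *On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives*, J. Math. Anal. Appl., 508 (2022), 125895.

[9] H. Gfrerer, *On second-order variational analysis of variational convexity of prox-regular functions*, Set-Valued Var. Anal., 33 (2025), Article 8.

[10] X. Y. Zheng and K. F. Ng, *Hölder stable minimizers, tilt stability, and Hölder metric regularity of subdifferentials*, SIAM J. Optim., 25 (2015), pp. 416–438.

[11] D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Anal., 21 (2014), pp. 1165–1192.

[12] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.

[13] V. Šverák, *New examples of quasiconvex functions*, Arch. Rational Mech. Anal., 119 (1992), pp. 293–300.

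[14] A. Guerra and R. Tione, *Constancy of the index for gradient mappings*, arXiv:2506.03906.

[15] A. Guerra, *Quasiconvexity of the Burkholder function on symmetric matrices*, arXiv:2608.23388.

[16] H. Hofer, *A geometric description of the neighbourhood of a critical point given by the mountain-pass theorem*, J. London Math. Soc., 31 (1985), pp. 566–570.

[17] J. I. E. Urbas, *Regularity of generalized solutions of Monge–Ampère equations*, Math. Z., 197 (1988), pp. 365–393.

[18] J. M. Ball and R. D. James, *Incompatible sets of gradients and metastability*, Arch. Rational Mech. Anal., 218 (2015), pp. 1363–1416.

[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[20] A. V. Pogorelov, *The Minkowski Multidimensional Problem*, Winston, 1978.
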